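# The Size of Symmetric Groundings in Higher-Order Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the semantics of Bogaerts et al. (2024), stratified second-order logic programs already express all polynomial-time queries. We ask whether higher orders are nevertheless useful for such queries, measuring a program by the number of sets over which it must be grounded. We consider groundings that store sets explicitly, are closed under the automorphisms of the input, and remain correct when enlarged. On databases that are linearly ordered except for $n$ pairs of elements, every polynomial-time Boolean query has a stratified program of order $k+1$ with such groundings of size $2^{n^{1/k}}$ times a polynomial. For solvability of XOR equations, every program of order $k+1$ needs size $2^{\Omega(n^{1/k})}$ under the well-founded semantics. Consequently, among programs whose groundings of this kind are computable in polynomial time, every order adds expressive power under that semantics. For brave reasoning we prove a trade-off between grounding size and the number of stable models. No complexity-theoretic assumption is used.

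## 1 Introduction

Bogaerts et al. (2024) gave stable and well-founded semantics to the higher-order logic programming language $\mathcal{HOL}$. Charalambidis et al. (2025) then showed that, for $k\ge1$, its programs of order $k+1$ capture $k$-EXPTIME under the well-founded semantics, even when they are stratified and the database is unordered. In particular, second order is enough to express every tractable query. This supports the suggestion of Bogaerts et al. that a second-order implementation would already be a powerful system, and it leaves the impression that orders above two are needed only for problems too hard to solve.

Expressibility, however, does not account for cost. The second-order program for a polynomial-time query may quantify over all linear orders of the database, so its grounding can be exponential. In this paper we ask whether *a higher order can make the grounding of a tractable problem smaller*.

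The semantics of Bogaerts et al. makes this question concrete. Its predicates are three-valued, but their arguments are ordinary sets, sets of sets, and so on. A rule therefore has ground instances in the usual sense, and two calls with extensionally equal arguments are the same ground atom. We count the sets that a grounding uses, including their members at every depth. We require that adding further instances does not change the answer. We also require *symmetry*: the sets used must be closed under the automorphisms of the input, as they are for any grounder whose output does not depend on the names of constants.

In this model, every order helps, and we determine by how much. On databases that are ordered except for $n$ pairs, order $k+1$ handles every polynomial-time Boolean query with groundings of size $2^{n^{1/k}}$, up to a polynomial factor. One fixed query shows, for all $k$, that the exponent $1/k$ is optimal under the well-founded semantics. Thus polynomial groundings of order $k+1$ can cope with $O(\log^k|D|)$ unordered pairs in a database with $|D|$ elements, and in general with no more. The lower bound extends to the stable semantics unless the program has many stable models.

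The lower bound adapts the support method of Blass et al. (1999) and Dawar et al. (2008) for Choiceless Polynomial Time. The main new ingredient is a representation of linear equations that meets this bound at every single order. Section 2 presents the idea on an example, and Section 3 defines groundings. Sections 4 and 5 give the two bounds, and Section 6 draws the consequences. The proofs are in the appendices.

## 2 A Motivating Example

Consider linearly ordered Boolean variables $1,\dots,n$. Each has two literals, given by facts `lit I A`. The database does not say which of the two is the positive one. A fact `eq A B C` states the equation $a+b+c=0$ over $\mathbb F_2$, for literals of three variables $i<j<l$. Complementing two of the literals gives the same equation, so each equation has four spellings. In an *XOR database*, every triple $i<j<l$ carries either no facts or the four spellings of one equation. The query XOR asks whether the equations have a common solution.

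Listing 1 solves the problem by brave reasoning. Its grounding is polynomial, and it has $2^n$ stable models. The second rule works because an equation is violated exactly when one of its spellings consists of three true literals.

*Listing 1. XOR with an even loop.*
```
ch A :- lit I A, lit I B, ~(A=B), ~(ch B).
bad  :- eq A B C, ch A, ch B, ch C.
ans  :- ~bad.
```

Listing 2 replaces the choice by a predicate variable. It is stratified, but `S` ranges over exponentially many sets.

*Listing 2. XOR as a stratified second-order program.*
```
flaw S :- lit I A, lit I B, ~(A=B), S A, S B.
flaw S :- lit I A, lit I B, ~(A=B), ~(S A), ~(S B).
flaw S :- eq A B C, S A, S B, S C.
ans    :- ~(flaw S).
```

One would rather use Gaussian elimination. But a sum of many equations has exponentially many spellings, and a stratified program may have no way to prefer one of them.

A third-order program can do better. Split the variables into $\sqrt n$ blocks of size $\sqrt n$. The part of a sum that lies in one block has at most $2^{\sqrt n}$ spellings, and we represent it by the *set of all* of them. We represent the whole sum by the union of these sets, one for each block. The only remaining ambiguity is how the constant term is distributed over the blocks, which again leaves at most $2^{\sqrt n}$ possibilities. Section 4 iterates this construction.

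## 3 $\mathcal{HOL}$ and Its Groundings

We recall what we need from Bogaerts et al. (2024). The type $\iota$ denotes the finite Herbrand universe $U$. An element of a predicate type $\rho_1\to\dots\to\rho_r\to o$ is a set of tuples of elements of types $\rho_1,\dots,\rho_r$. We call the elements of all types *objects*. The type $\iota$ has order $0$. The order of a predicate type is one more than the largest order of its argument types, and $o$ has order $1$. As in Charalambidis et al. (2025), a program has *order $k+1$* if its predicate constants have order at most $k+1$ and its variables have order at most $k$.

A three-valued interpretation is a pair $(I,J)$, where $I(\mathsf p)\subseteq J(\mathsf p)$ are the true and the non-false tuples of each predicate constant $\mathsf p$. Every term of predicate type denotes such a pair of sets, and its *completions* are the objects between the two. Variables range over objects, and negation and conjunction are those of Kleene. An application $(\mathsf E_1\ \mathsf E_2)$ is true (false) at $\bar y$ if $\mathsf E_1$ is true (false) at $(d,\bar y)$ for every completion $d$ of $\mathsf E_2$, and is undefined otherwise. An individual is its own only completion.

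The rules determine an immediate consequence operator $\mathcal T=(\mathcal T_1,\mathcal T_2)$, which is monotone in the precision order $\preceq$. Its fixpoints are the *three-valued supported models*. A fixpoint $(I,J)$ is a *three-valued stable model* if iterating $\mathcal T_1(\cdot,J)$ from the empty interpretation yields $I$, and iterating $\mathcal T_2(I,\cdot)$ from $I$ yields $J$. It is a *stable model* if, in addition, $I=J$. The $\preceq$-least three-valued supported and stable models are the *Kripke-Kleene* and the *well-founded* model, respectively.

A database $D$ is a set of first-order facts for input predicates, which have no rules in the program $\mathsf P$. Its elements are distinct from the constants of $\mathsf P$, and $|D|$ is their number. An *automorphism* is a permutation of $U$ that preserves $D$ and fixes the constants of $\mathsf P$. It acts elementwise on objects and on interpretations. Queries are invariant under isomorphism, and logarithms are to base $2$.

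**Definition 3.1.** The *types of* $\mathsf P$ form the least set that contains $\iota$, the types of its variables and the argument types of its predicate constants, and is closed under taking argument types. A *frame* $\mathcal A$ consists of a set of objects of each of these types, such that:

- $\mathcal A$ contains every individual;
- if a set $x$ is in $\mathcal A$, then so is every component of every tuple in $x$.

The *size* of $\mathcal A$ is its total number of objects. It is *symmetric* if it is closed under all automorphisms.

**Definition 3.2.** The *grounding over* $\mathcal A$ consists of the rule instances of $\mathsf P\cup D$ in which all variables take values in $\mathcal A$. The operator $\mathcal T^{\mathcal A}$ is defined like $\mathcal T$, using only these instances. Models defined from $\mathcal T^{\mathcal A}$ are called models *over* $\mathcal A$.

Bodies are evaluated exactly as before, and an atom that heads no instance becomes false. The frame of all objects gives the original semantics.

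The proofs of Lemma 6.1 and Theorems 7.3 and 7.4 of Bogaerts et al. do not depend on which instances are used. Hence all four semantics exist over every frame. Moreover, a stratified program has a two-valued well-founded model over every frame, and this is its only stable model there. By splitting (Vennekens et al. 2006), that model is obtained by taking least fixpoints stratum by stratum.

A program *accepts* under the well-founded semantics if the constant `ans` is true in the well-founded model. It accepts under brave reasoning if `ans` is true in some stable model.

**Definition 3.3.** Fix one of these two modes of acceptance. A frame $\mathcal A$ is *sufficient* for $\mathsf P$ and $D$ if $\mathsf P$ accepts $D$ over all frames containing $\mathcal A$, or over none.

Thus the omitted instances are harmless: restoring them does not affect the answer. Symmetry is an essential assumption of our lower bounds. Without it, a single solution would give a sufficient frame for Listing 2.

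Call an interpretation *confined* to $\mathcal A$ if every atom with an argument outside $\mathcal A$ is false in it. All values of $\mathcal T^{\mathcal A}$ are confined. For confined $(I,J)$, let $(\mathcal A,D,I,J)$ be the many-sorted structure whose elements are the objects of $\mathcal A$. It carries the membership relations, the individual constants of $\mathsf P$, the relations of $D$, and all $I(\mathsf p)$ and $J(\mathsf p)$. Although an argument can have many completions outside the frame, this structure is enough to evaluate the program.

**Lemma 3.1.** *For every program $\mathsf P$ the following hold.*

1. *The well-founded model over $\mathcal A$ is computable in time polynomial in the size of $\mathcal A$.*
2. *There is a number $c$ such that, if $(\mathcal A,D,I,J)$ and $(\mathcal A',D',I',J')$ are equivalent in the $c$-pebble game, then $(I,J)$ is a three-valued supported (stable) model over $\mathcal A$ iff $(I',J')$ is one over $\mathcal A'$.*

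## 4 Small Groundings from Higher Orders

**Definition 4.1.** A database is *paired* if its elements divide into *ordered elements*, on which `lt` is a linear order, and *literals*. The relation `lit` partitions the literals into $n\ge1$ pairs and attaches them to distinct ordered elements, called the *variables* $1,\dots,n$. The other relations are arbitrary.

XOR databases are paired. We allow them to have spare ordered elements that are not variables.

An *assignment* chooses one literal from each pair. We view a literal as the $\mathbb F_2$-valued function on assignments that is $1$ when the literal is chosen. For a nonempty set $u$ of variables, $\mathrm{Aff}(u)$ is the linear span of their literals. In particular, $\mathrm{Aff}(\{i\})=\{0,1,a,\bar a\}$, where $a$ and $\bar a$ are the literals of $i$. We write $\mathrm{dep}(f)$ for the set of variables on which $f$ depends. This set determines $f$ up to an additive constant.

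Every polynomial-time query on paired databases reduces to adding up such functions.

**Lemma 4.1.** *Let $Q$ be a polynomial-time Boolean query. There is a constant $r$ such that one can associate with each paired database $D$:*

- *an ordered database $\mathrm{sk}(D)$, its skeleton;*
- *$r$-tuples $t_1,\dots,t_m$ of variables and functions $\ell_s\in\mathrm{Aff}(t_s)$, with $m$ polynomial in $|D|$.*

*Writing $f_s=\ell_1+\dots+\ell_s$ and $f_0=0$, these have the following properties.*

1. *The $t_s$ and the $\mathrm{dep}(\ell_s)$ are computable from $\mathrm{sk}(D)$ in polynomial time.*
2. *A fixed stratified first-order program defines $\mathrm{sk}(D)$ and the relation `step`. This relation consists of all $(s-1,s,i_1,a_1,\dots,i_r,a_r)$ with $t_s=(i_1,\dots,i_r)$, $a_q\in\mathrm{Aff}(\{i_q\})$ and $a_1+\dots+a_r=\ell_s$.*
3. *$Q(D)$ is computable in polynomial time from $\mathrm{sk}(D)$ and $\{s\mid f_s=1\}$.*

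Here `0` and `1` are constants of the program, and positions $s$ are named by tuples of fixed length.

It remains to represent the sums $f_s$. Fix $k\geq1$ and let $b=\lceil n^{1/k}\rceil$. For $0\le j\le k$, cut the variables into consecutive *$j$-blocks* of length $b^j$, the last one possibly shorter. There is one $k$-block. For $j\geq 1$, each $j$-block is the union of at most $b$ blocks of level $j-1$, its *children*. A block is named by its least variable. Let $\tau_0=\iota$ and $\tau_j=\iota\to\tau_{j-1}\to o$, so that $\tau_j$ has order $j$.

**Definition 4.2.** The *codes* of a $j$-block are objects of type $\tau_j$, and each has a *value*. The codes of the $0$-block $\{i\}$ are the four individuals $0,1,a,\bar a$, each being its own value. Let $u$ have children $w_1,\dots,w_d$, and let $g_q\in\mathrm{Aff}(w_q)$ for each $q$. Then
$$\langle g_1,\dots,g_d\rangle=\{(w_q,z)\mid 1\le q\le d,\ z\text{ is a code of }w_q\text{ with value }g_q\}$$
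is a code of $u$, with value $g_1+\dots+g_d$.

Collecting all codes of $g_q$ and combining the $d$ children happen in a single set. This is why one level of blocks costs only one order.

For a code $x$ of $u$, a variable $i\in u$ and $a\in\mathrm{Aff}(\{i\})$, define $x\oplus_i a$ as follows. At level $0$ it is $x+a$. At higher levels, it is obtained by adding $a$ to the function $g_q$ of the child containing $i$.

**Lemma 4.2.** *Values are well defined. Let $u$ be a $j$-block with $j\ge1$. For each $F\subseteq u$, at most $2^b$ codes of $u$ have a value $f$ with $\mathrm{dep}(f)=F$. Moreover, if $w$ is the child containing $i$, then*
$$x\oplus_i a=\{(w',z)\in x\mid w'\ne w\}\ \cup\ \{(w,z\oplus_i a)\mid (w,z)\in x\}.\tag{1}$$

Listing 3 computes with codes. The predicate `equal_j` is the generic equality of Bogaerts et al. (2024, Listing 2) at type $\tau_j$. The auxiliary predicates are first-order:

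- `in_j I W` says that `I` lies in the $j$-block named `W`;
- `child_j U W` says that `W` names a child of the $j$-block named `U`;
- `add I A Z Y` says that `Y` is the sum of `A` and `Z` in $\mathrm{Aff}(\{\mathtt I\})$;
- `flip` is $\{(0,1),(1,0)\}$;
- `root` holds of the name of the $k$-block, and `start` of position $0$.

The symbols `S` and `T` abbreviate tuples that name positions.

*Listing 3. Adding affine functions at order $k+1$ (rules for $1\le j\le k$).*
```
% (plus_j I A X) is the code X with A added at variable I
plus_j I A X W Y :- X W Y, ~(in_{j-1} I W).
plus_1 I A X W Y :- in_0 I W, X W Z, add I A Z Y.
plus_j I A X W Y :- in_{j-1} I W, X W Z,              % j >= 2
                    equal_{j-1} (plus_{j-1} I A Z) Y.
% const_j U Y C: Y is a code of U whose value is the constant C
const_0 U Y C :- in_0 U U, flip C B, Y=C.
zero_j U W Z  :- child_j U W, const_{j-1} W Z 0.
const_j U Y C :- in_j U U, C=0, equal_j (zero_j U) Y.
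const_j U Y C :- const_j U X B, flip B C, in_j I U,
                 equal_j (plus_j I 1 X) Y.
% Partial sums, and the positions at which they equal 1
sum S Y :- start S, root U, equal_k (zero_k U) Y.
sum T Y :- sum S X, step S T I1 A1 ... Ir Ar,
           equal_k (plus_k Ir Ar (... (plus_k I1 A1 X))) Y.
one S   :- sum S X, root U, const_k U X 1.
```

The program hides no search over sets. Each new set is the value of a partial application and is bound to a variable by `equal`, as in the Generalized Geography program of Bogaerts et al.

**Theorem 4.1.** *Let $k\ge1$ and let $Q$ be a polynomial-time Boolean query. Some stratified program of order $k+1$ decides $Q$ on paired databases and has, for each such $D$ with $n$ pairs, a symmetric sufficient frame of size at most*
$$|D|^{O(1)}\cdot 2^{n^{1/k}}.$$
*The frame is computable in time polynomial in this bound.*

Since the program is stratified, the theorem holds for both modes of acceptance.

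## 5 A Matching Lower Bound

We use the parity construction of Cai et al. (1992). There is a constant $\eta>0$ such that, for every sufficiently large multiple $n$ of $3$, some simple cubic graph $G=(V,E)$ with $n$ edges has the following expansion property (Bollobás 1988): at least $\eta|W|$ edges leave each set $W$ of at most $|V|/2$ vertices. Fix such a graph and a vertex $v_0$.

Take the edges, in any order, as variables, and give edge $e$ the literals $e^0$ and $e^1$. For each vertex with incident edges $e_1<e_2<e_3$, the database $D_n$ contains the facts $\mathtt{eq}\ e_1^{p_1}\ e_2^{p_2}\ e_3^{p_3}$ with $p_1+p_2+p_3=0$. The database $D_n'$ is the same, except that at $v_0$ the condition is $p_1+p_2+p_3=1$. Both may be extended by the same spare ordered elements, and nothing in this section depends on their number.

The system $D_n$ is solvable. The equations of $D_n'$ add up to $0=1$.

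A vector $g\in\mathbb F_2^E$ acts on individuals by $e^p\mapsto e^{p+g(e)}$. Let $\partial g(v)$ be the sum of $g$ over the edges at $v$. The two databases have the same universe and the same automorphism group,
$$Z=\{g\mid\partial g=0\}.$$

**Definition 5.1.** For $N\ge2$, the frame $\mathcal S_N$ is defined by induction on types. It contains all individuals, and all sets of tuples over $\mathcal S_N$ whose $Z$-orbit has at most $N$ elements.

The frame $\mathcal S_N$ is symmetric and contains every symmetric frame of size at most $N$. It is usually much larger than $N$. For example, at each of its types it contains every invariant relation over itself, so generic predicates such as `subset` are available as arguments. Nevertheless, it does not allow a program to tell the two databases apart.

**Theorem 5.1.** *Let $\mathsf P$ have order $k+1$, where $k\ge0$. There is $\varepsilon>0$ such that the following holds whenever $M,N\ge2$ and*
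$$\log M\cdot(\log N)^k\le\varepsilon n.$$
*Suppose $\mathsf P\cup D_n$ has a three-valued stable (supported) model over $\mathcal S_N$ whose orbit has at most $M$ elements. Then $\mathsf P\cup D_n'$ has a three-valued stable (supported) model over $\mathcal S_N$ that gives `ans` the same value, and is two-valued if the first model is. The same holds with $D_n$ and $D_n'$ exchanged.*

*In particular, the two well-founded models over $\mathcal S_N$ agree on `ans`, and so do the two Kripke-Kleene models.*

The reason is that an object of order $j$ in $\mathcal S_N$ is fixed by every automorphism that fixes a suitable collection of $O((\log N)^j)$ pairs. The difference between $D_n$ and $D_n'$ is invisible on any collection of $o(n)$ pairs.

**Theorem 5.2.** *Let $k\ge1$, and let $\mathsf P$ be a program of order $k+1$ that decides XOR under the well-founded semantics. For at least one of $D_n$ and $D_n'$, every symmetric sufficient frame has size $2^{\Omega(n^{1/k})}$.*

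Theorems 4.1 and 5.2 together show that, on XOR databases without spare elements, the optimal worst-case size at order $k+1$ is $2^{\Theta(n^{1/k})}$. In this measure XOR has no best program: each one is improved superpolynomially by a program of the next order.

## 6 Feasible Programs and Stable Models

**Definition 6.1.** A program is *feasible* on a class of databases if, from each database in the class, one can compute in polynomial time a symmetric frame that is sufficient under the well-founded semantics.

By Lemma 3.1, feasible programs can be evaluated in polynomial time. The next theorem says how much missing order they can tolerate.

**Theorem 6.1.** *Let $k\ge1$, let $p:\mathbb N\to\mathbb N$ satisfy $p(x)\le x/3$, and let $\mathcal C_p$ be the class of paired databases $D$ with at most $p(|D|)$ pairs. The following are equivalent.*

1. *Every polynomial-time Boolean query is decided on $\mathcal C_p$ by a program of order $k+1$ that is feasible on $\mathcal C_p$.*
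2. *$p(x)=O(\log^k x)$.*

Let $\mathsf F_k$ be the class of Boolean queries decided, under the well-founded semantics, by programs of order $k$ that are feasible on all databases.

**Theorem 6.2.** $\mathsf F_1\subsetneq\mathsf F_2\subsetneq\mathsf F_3\subsetneq\cdots$, *and* $\bigcup_k\mathsf F_k\subsetneq\mathsf{PTIME}$.

Listing 1 escapes the lower bound because it has many stable models, each of which breaks the symmetry. No program escapes it with few.

**Theorem 6.3.** *Let $\mathsf P$ have order $k+1$, where $k\ge0$, and decide XOR by brave reasoning. There is $\varepsilon>0$ with the following property. Suppose that $D_n$ and $D_n'$ have symmetric sufficient frames $\mathcal A$ and $\mathcal A'$ of size at most $N$. Suppose also that $\mathsf P\cup D_n$ has at most $M$ stable models over every frame containing $\mathcal A$, where $M\geq2$. Then*
$$\log M\cdot(\log N)^k>\varepsilon n.$$

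For $k\ge1$ and constant $M$, this is the bound of Theorem 5.2. If $N$ is polynomial in $n$, then $M$ must be at least $2^{\Omega(n/\log^k n)}$.

## 7 Related and Future Work

Order hierarchies are known for positive higher-order Datalog (Charalambidis et al. 2019) and for programs with negation (Charalambidis et al. 2025). Both rest on capturing exponential complexity classes, so they separate orders above two only by intractable queries. Theorem 6.2 separates all orders inside polynomial time, for feasible programs. Charalambidis et al. (2025) also observe that one more order can replace the nondeterminism of stable models. Listing 1 and Theorem 5.2 show that no order can do so while keeping symmetric groundings polynomial.

The closest work concerns Choiceless Polynomial Time (Blass et al. 1999), a model of symmetric computation with untyped hereditarily finite sets. Dawar et al. (2008) proved that it defines the Cai-Fürer-Immerman query over ordered graphs, but not with sets of bounded rank, even with counting. Our Lemma B.1 is a version of their support bound, and Lemma B.3 plays the role of the transfer of supported sets in these two papers. The second assertion of Theorem 6.2 is the $\mathcal{HOL}$ counterpart of their result. A recent preprint (OpenAI 2026) separates full Choiceless Polynomial Time from polynomial time, which is a different question from comparing bounded levels.

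Our codes are related to the parity objects of Dawar et al. and to the hyperterms of Abu Zaid et al. (2014), who also canonize structures with Abelian colour classes by solving linear equations. Lemma 4.1 is a simple case of that idea. Pakusa et al. (2018) process logarithmically many edges at a time, and padded parity instances go back to Blass et al. (2002). The exponent $1/k$ parallels the bounds for parity in bounded-depth circuits (Håstad 1986) and in invariant formulas (Rossman 2019).

To our knowledge, the following are new: the upper bound that matches the support bound at each order, the exact threshold of Theorem 6.1, the separation of all consecutive orders, and the extension of the lower bound to three-valued application and to stable models.

Two questions remain. First, Theorem 6.3 is tight for $k=0$, and for $k\ge1$ with constant $M$, but we do not know the exact trade-off in between. Second, Theorem 4.1 assumes that the unordered classes have two elements. It would be interesting to know whether higher orders give a similar gain for larger classes, where automorphisms need not commute.

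## References

Abu Zaid, F., Grädel, E., Grohe, M. and Pakusa, W. 2014. Choiceless polynomial time on structures with small Abelian colour classes. In *Proc. MFCS*.

Blass, A., Gurevich, Y. and Shelah, S. 1999. Choiceless polynomial time. *Ann. Pure Appl. Logic* 100.

Blass, A., Gurevich, Y. and Shelah, S. 2002. On polynomial time computation over unordered structures. *J. Symb. Logic* 67.

Bogaerts, B., Charalambidis, A., Chatziagapis, G., Kostopoulos, B., Pollaci, S. and Rondogiannis, P. 2024. The stable model semantics for higher-order logic programming. *TPLP* 24.

Bollobás, B. 1988. The isoperimetric number of random regular graphs. *European J. Combin.* 9.

Cai, J.-Y., Fürer, M. and Immerman, N. 1992. An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12.

Charalambidis, A., Kostopoulos, B., Nomikos, C. and Rondogiannis, P. 2025. The power of negation in higher-order Datalog. arXiv:2507.20251.

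Charalambidis, A., Nomikos, C. and Rondogiannis, P. 2019. The expressive power of higher-order Datalog. *TPLP* 19.

Dantsin, E., Eiter, T., Gottlob, G. and Voronkov, A. 2001. Complexity and expressive power of logic programming. *ACM Comput. Surv.* 33.

Dawar, A., Richerby, D. and Rossman, B. 2008. Choiceless polynomial time, counting and the Cai-Fürer-Immerman graphs. *Ann. Pure Appl. Logic* 152.

Håstad, J. 1986. Almost optimal lower bounds for small depth circuits. In *Proc. STOC*.

Kolaitis, P. and Vardi, M. 1992. Infinitary logics and 0-1 laws. *Inf. Comput.* 98.

OpenAI. 2026. Choiceless polynomial time with counting does not capture polynomial time. Preprint, github.com/openai/math.

Pakusa, W., Schalthöfer, S. and Selman, E. 2018. Definability of Cai-Fürer-Immerman problems in Choiceless Polynomial Time. *ACM Trans. Comput. Logic* 19.

Rossman, B. 2019. Subspace-invariant AC⁰ formulas. *Log. Methods Comput. Sci.* 15.

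Vennekens, J., Gilis, D. and Denecker, M. 2006. Splitting an operator: algebraic modularity results for logics with fixpoint semantics. *ACM Trans. Comput. Logic* 7.

## Appendix A. Proofs of Section 3 and Section 4

We use two standard facts.

- Every sentence of inflationary fixed-point logic is invariant under $c$-pebble equivalence of finite structures, for some $c$ (Kolaitis and Vardi 1992).
- On linearly ordered databases, stratified first-order programs define all polynomial-time queries, Boolean or not (see Dantsin et al. 2001).

**Proof of Lemma 3.1.** Let $(I,J)$ be confined, and let the variables take values in $\mathcal A$. We show by induction on terms of predicate type that their non-false tuples lie in $\mathcal A$, and that their true and non-false tuples are uniformly first-order definable in $(\mathcal A,D,I,J)$. This is immediate for variables, for constants, and for application to an individual.

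Consider $(\mathsf E_1\ \mathsf E_2)$ with $\mathsf E_2$ of predicate type. By induction, $\mathsf E_1$ is false at $(d,\bar y)$ unless $d$ and $\bar y$ lie in $\mathcal A$. Hence the application is non-false at $\bar y$ iff $\mathsf E_1$ is non-false at $(d,\bar y)$ for some completion $d\in\mathcal A$. It is true at $\bar y$ iff all completions lie in $\mathcal A$ and $\mathsf E_1$ is true at $(d,\bar y)$ for each of them.

All completions lie in $\mathcal A$ iff the least one does and, whenever a completion $d$ does, so does $d\cup\{\bar z\}$ for every non-false tuple $\bar z$ of $\mathsf E_2$. These conditions are first-order, which completes the induction.

It follows that $\mathcal T^{\mathcal A}$ is first-order definable on confined interpretations. Its restriction to them has the same fixpoints. It also has the same stable fixpoints, because the two defining iterations stay below $J$. The well-founded model can therefore be computed by the usual alternating iteration in the confined lattice, whose height is polynomial. This proves (1).

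Being a fixpoint is a first-order property. Stability of a fixpoint is expressed by two inflationary inductions. This proves (2). ∎

**Proof of Lemma 4.1.** Let $r$ be the largest arity of an input predicate. An assignment $\alpha$ turns $D$ into an ordered copy $D^\alpha$, in which the chosen literal of $i$ is renamed $(i,1)$ and the other one $(i,0)$.

For an $r$-tuple $t$ of variables, possibly with repetitions, let $D_t$ be the restriction of $D$ to the ordered elements and the literals of $t$. Every fact of $D$ lies in some $D_t$. Let $C_t$ be the lexicographically least of the at most $2^r$ copies $D_t^\alpha$. Let $K_t$ be the set of assignments to $t$ that produce it.

For a vector $g$ over $\mathbb F_2$, let $\alpha+g$ be $\alpha$ with its choice reversed wherever $g$ is $1$. Then $D_t^{\alpha+g}$ arises from $D_t^\alpha$ by exchanging $(i,0)$ and $(i,1)$ at those variables. The exchanges that fix $C_t$ form a subspace, so $K_t$ is a nonempty affine subspace. It is therefore the common zero set of the functions in $\mathrm{Aff}(t)$ that vanish on it. We call these functions the *constraints* of $t$. No two of them have the same dependency set.

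The skeleton consists of the ordered elements, the structures $C_t$, and the pairs $(t,\mathrm{dep}(\ell))$ for all constraints $\ell$ of $t$. These pairs order the constraints.

Call a constraint *basic* if its dependency set is not a sum modulo $2$ of earlier ones. The basic constraints have independent linear parts, so they all vanish at some assignment $\alpha$. For each non-basic constraint $\ell$, the skeleton determines basic constraints whose sum with $\ell$ is constant. That constant is $\ell(\alpha)$. Write down $\ell$ followed by those basic constraints, and concatenate the resulting segments. This gives $\ell_1,\dots,\ell_m$ with their tuples $t_1,\dots,t_m$, and (1) holds by Gaussian elimination.

For (2), an assignment to $t$ is a tuple of $r$ literals. With these literals as parameters, $D_t$ is linearly ordered. So a stratified first-order program that carries the parameters defines $C_t$ and membership in $K_t$. Whether a sum $a_1+\dots+a_r$ vanishes on $K_t$, and which dependency set it has, are then first-order conditions. Projecting away the literals gives the skeleton. The list in (1) is a polynomial-time query on the skeleton, and joining it with these conditions gives `step`.

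For (3), $f_s$ is constant at the end of every segment. Hence $\{s\mid f_s=1\}$ determines $\ell(\alpha)$ for every constraint $\ell$. We have
$$\ell(\alpha+g)=\ell(\alpha)+\sum_{i\in\mathrm{dep}(\ell)}g(i).$$
For each $t$ we can therefore find a vector $g$ such that $\alpha+g$, restricted to $t$, lies in $K_t$. Applying the exchanges $g$ to $C_t$ gives $D_t^\alpha$. The union of these structures is $D^\alpha$, and $Q(D)=Q(D^\alpha)$. ∎

**Proof of Lemma 4.2.** We show by induction on the level that values are well defined and that every function in $\mathrm{Aff}(u)$ is a value. This is clear at level $0$. At a higher level, each $g_q$ has a code by induction, so the set $\langle g_1,\dots,g_d\rangle$ determines every $g_q$ and hence their sum. Also, every function in $\mathrm{Aff}(u)$ is such a sum.

The children are disjoint, so the value has dependency set $F$ iff $\mathrm{dep}(g_q)=F\cap w_q$ for all $q$. This leaves two choices for each $g_q$, and at most $2^b$ codes.

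Finally, $z\mapsto z\oplus_i a$ is an involution on the codes of $w$ that adds $a$ to the value. It therefore maps the codes of value $g$ onto those of value $g+a$, which gives (1). ∎

**Proof of Theorem 4.1.** The program has three parts. The first is a stratified first-order program that defines the skeleton, `step` and the auxiliary predicates. The second is Listing 3, with the definitions of `equal_j`. The third is a stratified first-order program that computes `ans` from the skeleton and `one`, using Lemma 4.1(3).

In Listing 3, only `const_j` and `sum` are recursive, and their recursive occurrences are neither negated nor inside an argument. So the program is stratified. Its variables have types $\tau_0,\dots,\tau_k$, and it has order $k+1$.

*The frame.* Let $\mathcal F$ consist of $\emptyset$ and all sets of variables that, for some $s$, agree with $\mathrm{dep}(f_{s-1})$ outside $t_s$. Then $|\mathcal F|\le2^rm+1$. Let $\mathcal A$ contain the individuals and, for every block $u$, all codes of $u$ whose value has dependency set $F\cap u$ for some $F\in\mathcal F$.

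If $x$ is such a code and $(w,z)\in x$, then the value of $z$ has dependency set $F\cap w$. Hence $\mathcal A$ is a frame. An automorphism only exchanges literals within pairs. By induction on the level, it maps codes to codes and preserves the dependency sets of their values, so $\mathcal A$ is symmetric. By Lemma 4.2, its size is at most $|U|+kn|\mathcal F|2^b$. It can be built level by level in time polynomial in this number.

*Correctness.* Let $\mathcal B\supseteq\mathcal A$ be any frame, and consider the stratified model over $\mathcal B$.

(a) For $x,y\in\mathcal B$, the atom `equal_j` $x\ y$ holds iff $x=y$. This is because the components of all their tuples lie in $\mathcal B$.

(b) If the codes $x$ and $x\oplus_i a$ both lie in $\mathcal A$, then `plus_j` $i\ a\ x$ denotes $x\oplus_i a$. For $j=1$ this is equation (1). For $j>1$, let $w$ be the child containing $i$, and let $(w,z)\in x$. Both $z$ and $z\oplus_i a$ lie in $\mathcal A$, by (1) and the closure of frames. By induction and (a), the third rule produces exactly the pair $(w,z\oplus_i a)$ from $(w,z)$. The first rule copies the pairs of the other children, so the claim follows from (1).

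(c) For every $j$-block $u$, the atom `const_j` $u\ y\ \gamma$ holds iff $y$ is a code of $u$ with constant value $\gamma$. This is clear for $j=0$. If it holds for $j-1$, then `zero_j` $u$ denotes $\langle0,\dots,0\rangle$. The codes with constant value are those in which every $g_q$ is constant. They all lie in $\mathcal A$, and they are exactly the codes reachable from $\langle0,\dots,0\rangle$ by operations $\oplus_i1$. The claim for $j$ follows from (a) and (b).

(d) For $0\le s\le m$, the atom `sum` $s\ y$ holds for at least one $y$, and only for codes of the $k$-block with value $f_s$. We use induction on $s$, the case $s=0$ being given by (c). In step $s$, all intermediate values agree in their dependency sets with $f_{s-1}$ outside $t_s$. Their codes therefore lie in $\mathcal A$, and (a) and (b) apply.

By (c) and (d), `one` $s$ holds iff $f_s=1$. Thus the program computes $Q(D)$ over every $\mathcal B\supseteq\mathcal A$, including the frame of all objects. ∎

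## Appendix B. Proofs of Section 5

Fix $\mathsf P$ of order $k+1$. Let $r\ge1$ bound the arities of its predicate constants and of its types, and let $c$ be given by Lemma 3.1. Put
$$\delta=\eta/4,\qquad \varepsilon=\frac{\delta}{(c+3r+2)\,r^k},\qquad s_j=(r\log N)^j.$$
The hypothesis of Theorem 5.1 implies
$$r s_k\log M+(c+2r+2)\,s_k\le\delta n.\tag{2}$$

A set $S\subseteq E$ *supports* an object or a relation if every $g\in Z$ that vanishes on $S$ fixes it.

**Lemma B.1.** *Let $R_1,\dots,R_q$ be relations of arity at most $r$ among objects that have supports of size at most $s$. If the tuple $(R_1,\dots,R_q)$ has an orbit of size at most $L$, then these relations have a common support of size at most $rs\log L$. In particular, every object of order $j$ in $\mathcal S_N$ has a support of size at most $s_j$.*

*Proof.* Let $O$ be the orbit of a tuple in some $R_i$. That tuple has a support $S_O$ of size at most $rs$. Since $Z$ is Abelian, $S_O$ supports every tuple of $O$, and hence supports $R_i\cap O$.

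The stabilizer of $(R_1,\dots,R_q)$ is the intersection of the stabilizers of the sets $R_i\cap O$, and it has index at most $L$. Choose these stabilizers one at a time, each making the current intersection strictly smaller. Each choice at least doubles the index, so at most $\log L$ choices are needed. The union of the corresponding sets $S_O$ is the required support.

The last assertion follows by induction on $j$, since individuals have supports of size at most $1$. ∎

Call $S\subseteq E$ *small* if $|S|\le\delta n$. For small $S$, the graph $G-S$ has a component with more than half of the vertices. Otherwise, summing the expansion bound over all components would give $2|S|\ge\eta|V|$, whereas $|S|\le3\eta|V|/8$. Denote this component by $C(S)$.

Write $\mathbf 1_v$ for the unit vector of a vertex $v$, and define
$$H_S=\{\,g|_S\ \mid\ g\in\mathbb F_2^E,\ \partial g=\mathbf 1_{v_0}+\mathbf 1_v\text{ for some }v\in C(S)\,\}.$$
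The members of the sets $H_S$, for small $S$, are called *local flips*.

**Lemma B.2.** *Let $S\subseteq T$ be small.*

1. *$H_S$ is a coset of $\{g|_S\mid g\in Z\}$.*
2. *Restriction maps $H_T$ onto $H_S$.*
3. *If $S$ contains the three edges at a vertex $w$, and $h\in H_S$, then the sum of $h$ over these edges is $1$ iff $w=v_0$.*

*Proof.* Since $G$ is connected, $H_S$ is nonempty. It is closed under adding restrictions of members of $Z$. Suppose $g$ and $g'$ are as in the definition, with vertices $v,v'\in C(S)$. Adding a path from $v$ to $v'$ in $G-S$ to $g+g'$ gives a member of $Z$ that agrees with $g+g'$ on $S$. This proves (1).

Since $C(T)\subseteq C(S)$, restriction maps $H_T$ into $H_S$. By (1), the image is a coset of the same subspace as $H_S$, so it is all of $H_S$.

In (3), the vertex $w$ is isolated in $G-S$. Hence $w\notin C(S)$, and $\partial g(w)=\mathbf 1_{v_0}(w)$. ∎

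We now extend local flips from individuals to all objects.

**Definition B.1.** For a local flip $h$, the relation $x\sim_hx'$ between objects of $\mathcal S_N$ of the same type is defined by induction on the order. Tuples are related componentwise.

- Individuals are related if they are the same non-literal, or if $x=e^p$ and $x'=e^{p+h(e)}$ with $e\in\mathrm{dom}\,h$.
- Objects of order $j\ge1$ are related if there is $S\subseteq\mathrm{dom}\,h$, with $|S|\le s_j$, such that for every local flip $h'$ extending $h|_S$,
$$\bar y\sim_{h'}\bar y'\quad\text{implies}\quad(\bar y\in x\iff\bar y'\in x').$$

We call $S$ a *witness*. For individuals, the witness is $\emptyset$ or $\{e\}$. Two related objects remain related under every local flip that agrees with $h$ on a witness.

By induction on the order, $\sim_h$ is symmetric, and for every $g\in Z$,
$$x\sim_hx'\iff gx\sim_{h+g}x'.\tag{3}$$
Here $g$ is restricted to $\mathrm{dom}\,h$ in the sum. For the inductive step of (3), replace $h'$ by $h'+g$ and $\bar y$ by $g\bar y$ in the definition. Applying (3) on both sides shows that $x\sim_hx'$ implies $gx\sim_hgx'$.

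**Lemma B.3.** *For $0\le j\le k$, the following hold for the objects of $\mathcal S_N$ of order at most $j$.*

(a) *Each $x$ has a set $S(x)$ of at most $s_j$ edges such that every local flip defined on all of $S(x)$ relates $x$ to some object.*

(b) *If $x\sim_hx'$ and $x\sim_hx''$, then $x'=x''$.*

(c) *Let $R$ be a relation of arity at most $r$ among these objects. Let $S$ support $R$, with $|S|+2rs_j\le\delta n$, and let $h_0\in H_S$. Then there is a relation $R'$ over $\mathcal S_N$, fixed by every member of $Z$ that fixes $R$, such that $\bar y\in R\iff\bar y'\in R'$ whenever $\bar y\sim_h\bar y'$ for some $h$ extending $h_0$.*

*Proof.* For $j=0$, (a) and (b) are immediate. We prove that (a) and (b) imply (c) at the same level, and then pass to the next level.

*Statement (c).* Define
$$R'=\{\bar y'\mid \bar y\sim_h\bar y'\text{ for some }\bar y\in R\text{ and some }h\supseteq h_0\}.$$
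If $g\in Z$ fixes $R$, then it fixes $R'$, because $\bar y\sim_h\bar y'$ implies $g\bar y\sim_hg\bar y'$.

It remains to show that $\bar z\in R$ whenever $\bar y\in R$, $\bar y\sim_{h_1}\bar y'$ and $\bar z\sim_{h_2}\bar y'$, where $h_1$ and $h_2$ extend $h_0$. Restrict each $h_i$ to $S$ together with its at most $r$ witnesses. The union $T$ of the two resulting domains is small. By Lemma B.2(2), we may extend both restrictions to $T$, and so assume that $h_1,h_2\in H_T$.

By Lemma B.2(1), $h_2=h_1+g$ for some $g\in Z$. This $g$ vanishes on $S$, so it fixes $R$. By (3), $g\bar y\sim_{h_2}\bar y'$. Now (b) and symmetry give $\bar z=g\bar y\in R$.

*Statement (a) at level $j+1\le k$.* Let $x$ have order $j+1$, and let $S(x)$ be the support given by Lemma B.1. Given $h$, apply (c) to $R=x$ and $h_0=h|_{S(x)}$. The size condition holds by (2). The orbit of the resulting relation $x'$ is no larger than that of $x$, so $x'\in\mathcal S_N$. Moreover, $x\sim_hx'$ with witness $S(x)$.

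*Statement (b) at level $j+1\le k$.* Let $S'$ and $S''$ witness $x\sim_hx'$ and $x\sim_hx''$. Let $\bar y'$ be any tuple over $\mathcal S_N$ of the appropriate types. Extend $h|_{S'\cup S''}$ to a local flip $h'$ that is also defined on the sets $S(y_i')$. This needs at most $(r+2)s_k$ edges, so it is possible by (2) and Lemma B.2(2).

By (a) at level $j$, there is $\bar y\sim_{h'}\bar y'$. Then
$$\bar y'\in x'\iff\bar y\in x\iff\bar y'\in x''.$$
All tuples of $x'$ and $x''$ lie in $\mathcal S_N$, so $x'=x''$. ∎

**Proof of Theorem 5.1.** Let $(I,J)$ be the given model. It is confined to $\mathcal S_N$. By Lemma B.1, its relations have a common support $S_*$ of size at most $rs_k\log M$. Choose $h_*\in H_{S_*}$, and apply Lemma B.3(c) with $j=k$ to every $I(\mathsf p)$ and $J(\mathsf p)$. This gives $(I',J')$. The construction of $R'$ is monotone in $R$, so $I'(\mathsf p)\subseteq J'(\mathsf p)$ for every $\mathsf p$, and $I'=J'$ if $I=J$. It also preserves nullary relations, and hence the value of `ans`.

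Consider the $c$-pebble game on $(\mathcal S_N,D_n,I,J)$ and $(\mathcal S_N,D_n',I',J')$. Duplicator maintains the invariant that one local flip $h\supseteq h_*$ relates all pebbled pairs. Every such position is a partial isomorphism:

- equality is preserved by Lemma B.3(b) and symmetry;
- membership, the constants, `lt` and `lit` are preserved by Definition B.1;
- `eq` is preserved by Lemma B.2(3);
- the relations of the two interpretations correspond by Lemma B.3(c).

Suppose Spoiler moves a pebble to an object $x$ on either side. Duplicator restricts $h$ to $S_*$ and the witnesses of the other pebbled pairs, and then extends it to cover $S(x)$. The new domain has at most $|S_*|+cs_k$ edges, so it is small by (2). Lemma B.3(a) provides her answer.

By Lemma 3.1(2), $(I',J')$ is a model of the required kind. The argument is symmetric in the two databases.

Finally, $Z$ commutes with $\mathcal T^{\mathcal S_N}$ for either database, so each well-founded model has an orbit of size one. Its value for `ans` thus occurs in a three-valued stable model for the other database, and is at least as precise as the well-founded value there. By symmetry, the two values are equal. The same argument, with supported models, applies to the Kripke-Kleene models. ∎

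**Proof of Theorem 5.2.** Suppose both databases have symmetric sufficient frames of size at most $N$. These frames are contained in $\mathcal S_N$. So over $\mathcal S_N$ the program accepts $D_n$ and does not accept $D_n'$. Theorem 5.1 with $M=2$ gives $(\log N)^k>\varepsilon n$. ∎

## Appendix C. Proofs of Section 6

**Proof of Theorem 6.1.** If $p(x)=O(\log^kx)$, then $2^{n^{1/k}}$ is polynomial in $|D|$ on $\mathcal C_p$, and Theorem 4.1 gives (1).

Otherwise, $p(x)/\log^kx$ tends to infinity along some sequence of values $x$. For these values, take $D_n$ and $D_n'$ with $n=3\lfloor p(x)/3\rfloor$, and add spare elements so that they have $x$ elements. Both belong to $\mathcal C_p$.

A program of order $k+1$ that is feasible on $\mathcal C_p$ has symmetric sufficient frames of size at most $N=x^{O(1)}$ for them. Eventually $(\log N)^k\le\varepsilon n$. By Theorem 5.1 and sufficiency, the program then gives the same answer on both databases, so it does not decide XOR on $\mathcal C_p$. ∎

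**Proof of Theorem 6.2.** The inclusions hold by definition and by Lemma 3.1(1). For $k\ge1$, let $Q_k$ accept exactly the solvable XOR databases with $n\le\log^k|D|$.

A stratified first-order program can test whether its input is an XOR database that satisfies this inequality. Take the program of Theorem 4.1 for $Q_k$, and make this test a condition of `ans`. If the test fails, the frame containing only the individuals is sufficient. If it succeeds, the frame of Theorem 4.1 is computable in polynomial time. Hence $Q_k\in\mathsf F_{k+1}$.

For large $n$, extend $D_n$ and $D_n'$ to $\lceil2^{n^{1/k}}\rceil$ elements, so that $Q_k$ distinguishes them. A feasible program of order $k$ has symmetric sufficient frames of size at most $N$, where $\log N=O(n^{1/k})$. Then $(\log N)^{k-1}=o(n)$. By Theorem 5.1, applied with $k-1$, the program gives the same answer on both databases for large $n$. Hence $Q_k\notin\mathsf F_k$.

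Finally, XOR is in $\mathsf{PTIME}$ by Gaussian elimination. By Theorem 5.2, applied without spare elements, it belongs to no $\mathsf F_k$. ∎

**Proof of Theorem 6.3.** Take $\varepsilon$ from Theorem 5.1, and suppose the inequality fails. Since $\mathcal A\subseteq\mathcal S_N$ is sufficient, $\mathsf P\cup D_n$ has a stable model over $\mathcal S_N$ in which `ans` is true. Its orbit consists of stable models over $\mathcal S_N$, so it has at most $M$ elements.

By Theorem 5.1, $\mathsf P\cup D_n'$ also has a stable model over $\mathcal S_N$ in which `ans` is true. Since $\mathcal A'\subseteq\mathcal S_N$ is sufficient, $\mathsf P$ accepts the unsolvable system $D_n'$, a contradiction. ∎
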